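# Estimation in Hellinger Distance for Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributional policy evaluation in a tabular discounted Markov decision process with a generative model. Let $H=(1-\gamma)^{-1}$. Zhang, Peng, Liang, Yang and Zhang proved that $\widetilde O(H^4/\varepsilon^2)$ samples per state-action pair make the certainty-equivalence estimator $\varepsilon$-accurate in the 1-Wasserstein metric. They obtained the same bound in the Kolmogorov–Smirnov and total variation metrics for bounded and smooth reward densities, respectively. We prove that, with $n$ samples per pair, this estimator has *squared Hellinger* error $\widetilde O(H/n)$, assuming only bounded reward densities. Consequently, $\widetilde\Theta(H/\varepsilon)$ samples per pair are necessary and sufficient for Kullback–Leibler error $\varepsilon$. The same rate is attainable when the reward densities are unknown and have no smoothness. For arbitrary rewards, the squared Hellinger error at resolution $h$ is $\widetilde O((H+H/h)/n)$. The bounds hold for every $n$ and depend only logarithmically on the number of states. They yield variance-adaptive confidence intervals for the expectations of all bounded functions of the return simultaneously.

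## 1 Introduction

The expected return of a policy says little about rare failures or about the spread of its outcomes. Distributional reinforcement learning [2] therefore takes the entire law of the return as its target. Since the environment is usually known only through samples, one needs to know how well this law can be estimated.

Zhang et al. [18] studied this question in the Wasserstein, Kolmogorov–Smirnov (KS) and total variation (TV) metrics. These metrics measure additive error. A TV guarantee of $\varepsilon$, for example, gives no relative accuracy for events of probability below $\varepsilon$. The Hellinger distance and the Kullback–Leibler (KL) divergence weigh errors against the size of the density, and KL is the excess logarithmic loss of a prediction.

We ask two questions. a) Can the return density be learned at rate $1/n$ in these losses, with optimal dependence on the horizon? b) How much must be known or assumed about the rewards?

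### 1.1 Our Contributions

We work in the setting of [18], with state space $\mathcal S$, action space $\mathcal A$, horizon $H=(1-\gamma)^{-1}$ and $n$ samples per state-action pair. The notation $\widetilde O$ hides logarithmic factors and, where relevant, dependence on the reward density bound.

1. For bounded reward densities, the certainty-equivalence estimator has squared Hellinger error $\widetilde O(H/n)$ (Theorem 3.1). After a small modification it has the same KL error. Both rates are minimax optimal up to logarithms. Compared with the TV theorem of [18], the metric is stronger, smoothness is not assumed, and $H^4$ becomes $H$. Even an optimal TV bound would give only $\sqrt{H/n}$ for the squared Hellinger error.

2. With no assumption on the rewards, the squared Hellinger error after smoothing at resolution $h$ is $\widetilde O((H+H/h)/n)$ (Theorem 3.2). We also refine the minimax Wasserstein bound to $\widetilde O(\sigma\sqrt{H/n}+H^2/n)$, where $\sigma$ is the standard deviation of the return (Theorem 3.3).

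3. The rate $\widetilde O(H/n)$ remains attainable for unknown bounded reward densities (Theorem 3.4). This removes the nonparametric density estimation term in [18, Theorem 3.5].

4. The main tool is a bound, valid in every model, on the total Fisher information that a smoothed return carries about the transitions (Lemma B.1). Random weights turn this infinitesimal bound into a finite-sample one.

### 1.2 Related Works

**Distributional Reinforcement Learning.** The closest work is [18]. Its $W_1$ sample complexity was improved to $\widetilde O(H^3/\varepsilon^2)$ by Rowland et al. [12] for a categorical estimator and $\varepsilon<\sqrt H$. Peng et al. [10] obtained this rate for distributional temporal-difference learning, and Bringas Miranda et al. [5] obtained it for moment matching and all $\varepsilon\le H$. These analyses use Cramér-type metrics, which do not control densities. Wu et al. [16] analyze likelihood-based evaluation under assumptions on a function class. Wang et al. [15] use Hellinger-type guarantees to derive variance-dependent bounds for expected returns. We know of no earlier $\widetilde O(H/n)$ Hellinger or KL bound for the problem considered here.

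**Expected Returns.** The rate $H^3/\varepsilon^2$ for values goes back to Azar et al. [1]; Zurek and Chen [19] give bounds that are sharp up to constants. We borrow from [1] the use of the law of total variance and the rare-exit lower bound construction.

**Density Estimation and Concentration.** Frees [7] and Schick and Wefelmeyer [14] showed that convolution structure can permit root-$n$ density estimation. Theorem 3.4 is an instance of this phenomenon. Our random weights are a variant of Rubin's Bayesian bootstrap [13], used only in the proof. Deriving concentration from a Poincaré inequality goes back to Gromov and Milman [8]. Lemma B.2 uses the familiar exponential inequality for likelihood ratios (see [17]), and Lemma B.3 is a version of the reverse data processing inequality of Pensia et al. [11].

Section 2 fixes the setting, Section 3 states the error bounds, and Section 4 applies them to inference. All proofs are in the appendices.

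## 2 Preliminaries

### 2.1 Problem Setting and the Certainty-equivalence Estimator

Consider a Markov decision process (MDP) $\langle\mathcal S,\mathcal A,\mathcal P_R,P,\gamma\rangle$ with finite $\mathcal S,\mathcal A$, rewards in $[0,1]$ and $\gamma\in(0,1)$. Given a state and an action, the reward and the next state are drawn independently. Fix a stationary policy $\pi$. Given $S_t=s$, the pair $(R_t,S_{t+1})$ has law
$$Q_s=\sum_a\pi(a\mid s)\,\mathcal P_R(\cdot\mid s,a)\otimes P(\cdot\mid s,a).$$
Let $\eta(s)$ be the law of the return $G=\sum_{t\ge0}\gamma^tR_t\in[0,H]$ when $S_0=s$. Any family of laws on $[0,1]\times\mathcal S$, indexed by states, defines return distributions in the same way.

The generative model provides independent samples $X_i^{(s,a)}\sim P(\cdot\mid s,a)$, $1\le i\le n$. When the reward laws are known, put
$$\kappa_{s,i}=\sum_a\pi(a\mid s)\,\mathcal P_R(\cdot\mid s,a)\otimes\delta_{X_i^{(s,a)}}.\tag{1}$$
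The certainty-equivalence estimator $\hat\eta_n$ of [18] consists of the return distributions defined by the laws $n^{-1}\sum_i\kappa_{s,i}$.

When the reward laws are unknown, we also observe independent rewards $R_i^{(s,a)}\sim\mathcal P_R(\cdot\mid s,a)$. We then use
$$\kappa_{s,i}=\sum_a\pi(a\mid s)\,\delta_{(R_i^{(s,a)},X_i^{(s,a)})}\tag{2}$$
and call the resulting estimator $\tilde\eta_n$. In both cases the $\kappa_{s,i}$ are independent and $\mathbb E\kappa_{s,i}=Q_s$.

### 2.2 Metrics on the Space of Measures

Write $\nu f=\int f\,d\nu$, and let $*$ denote convolution. For laws with densities $p,q$ relative to a common measure, define
$$\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \mathrm{KL}(p\,\|\,q)=\int p\log\frac pq,\qquad \mathrm{TV}(p,q)=\frac12\int|p-q|.$$
We use the standard inequalities
$$\mathrm{KS}\le\mathrm{TV}\le\mathrm{Hel},\qquad \mathrm{Hel}^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\},\tag{3}$$
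and $W_p^p\le H^p\,\mathrm{TV}$ for laws on $[0,H]$. The function $\mathrm{Hel}$ is a metric. Its square is jointly convex and does not increase when the same Markov kernel is applied to both arguments.

### 2.3 Distributional Bellman Operator and Reward Densities

For a family $\nu=(\nu(s))_s$, let $[\mathcal T\nu](s)$ be the law of $R+\gamma Y$, where $(R,S')\sim Q_s$ and then $Y\sim\nu(S')$. Let $\widehat{\mathcal T}$ be the operator of the empirical MDP. Then $\eta=\mathcal T\eta$ and $\hat\eta_n=\widehat{\mathcal T}\hat\eta_n$. By Section 2.2, every such operator is non-expansive in the metric $\max_s\mathrm{Hel}$.

**Assumption 1.** Every $\mathcal P_R(\cdot\mid s,a)$ has a Lebesgue density bounded by $C$.

This is the weaker of the two assumptions in [18], where it is used for the KS metric. Necessarily $C\ge1$. Each $\eta(s)$ is a mixture of translates of reward laws, so its density is also bounded by $C$.

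Throughout, $c$ denotes an absolute constant whose value may change between occurrences.

## 3 Statistical Analysis

### 3.1 Results on Non-asymptotic Analysis

Fix $\delta\in(0,1)$. Under Assumption 1, write $L=\log(eC|\mathcal S||\mathcal A|Hn/\delta)$.

**Theorem 3.1.** *Suppose Assumption 1 holds, and let $C'=C(1+C^2\log(1/\gamma))^4$. For every $n\ge1$, with probability at least $1-\delta$,*
$$\max_s\mathrm{Hel}^2\big(\hat\eta_n(s),\eta(s)\big)\le r_n^2:=\frac{c\,C'HL^4}{n}.$$

For $\gamma\ge1/2$ we have $C'\le C(1+2C^2/H)^4$. Thus $C'$ is bounded in terms of $C$ alone, and it is $O(C)$ once $H\ge C^2$.

**Corollary 3.1.** *On the event of Theorem 3.1, the following hold for all $s$.*

*(a) The estimator $\check\eta_n(s)=(1-\frac1n)\hat\eta_n(s)+\frac1n\mathrm{Unif}[0,H]$ satisfies*
$$\mathrm{KL}\big(\eta(s)\,\|\,\check\eta_n(s)\big)\le\big(2+\log(CHn)\big)\big(r_n^2+2/n\big).$$

*(b) The KS and TV errors of $\hat\eta_n(s)$ are at most $r_n$, and its $W_p$ error is at most $Hr_n^{1/p}$.*

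A standard two-point construction shows that the dependence on $H$ and $n$ cannot be improved beyond logarithms.

**Proposition 3.1.** *Let $\gamma\ge1/2$ and $0<\varepsilon\le1/20$. There are two MDPs, with two states and the same reward laws satisfying Assumption 1 with $C=4$, with the following property. Any estimator whose squared Hellinger error, or whose KL error, is at most $\varepsilon^2$ with probability at least $3/4$ in both MDPs needs $n\ge H/(1600\varepsilon^2)$.*

The idea behind Theorem 3.1 is as follows. An error in one transition row has a large effect if the state is visited many times. Each excursion from that state acts on the remaining return by an affine contraction. After $k$ excursions, only points near the fixed point of the composed map have moved little, and these fill $O((1-\gamma^k)^{-1})$ cells of a grid of any mesh. Repeated visits therefore amplify the error in only a few cells. Appendices B and C give the proof.

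**Extension I: Arbitrary Reward Distributions.** Theorem 3.1 needs some assumption on the rewards. Take $\gamma=1/2$ and two states with deterministic rewards $0$ and $1$, and let all transition probabilities be irrational. The binary digits of the return then determine the transition matrix, so $\hat\eta_n(s)$ and $\eta(s)$ are always mutually singular. At any positive resolution, however, no assumption is needed.

**Theorem 3.2.** *Let $\varphi$ be a probability density that vanishes outside $[0,h]$, is bounded by $B$, and is $\ell$-Lipschitz on $\mathbb R$. Put $L_\varphi=\log(e|\mathcal S|Hn(1+h)(1+\ell)/\delta)$. For arbitrary reward laws, with probability at least $1-\delta$,*
$$\max_s\mathrm{Hel}^2\big(\varphi*\hat\eta_n(s),\varphi*\eta(s)\big)\le\frac{c\,B(1+h)HL_\varphi^4}{n}.$$
*The same holds for $\tilde\eta_n$.*

For the triangular density on $[0,h]$, the bound is $\widetilde O((H+D)/n)$, where $D=H/h$ is the number of cells. A histogram of $n/H$ independent returns would give the product $HD/n$. The term $D/n$ is unavoidable in large state spaces, since one transition into $D$ absorbing states with separated returns encodes a distribution on $D$ points.

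One ingredient of the proof also refines the Wasserstein bound.

**Theorem 3.3.** *Let $\sigma(s)$ be the standard deviation of $\eta(s)$. For arbitrary reward laws, with probability at least $1-\delta$, for all $s$,*
$$W_1\big(\hat\eta_n(s),\eta(s)\big)\le c\left(\sigma(s)\sqrt{\frac Hn}+\frac{H^2}{n}\right)\log^2\frac{e|\mathcal S|Hn}{\delta}.$$
*The same holds for $\tilde\eta_n$.*

Since $\sigma(s)\le H$, this recovers the rate $\widetilde O(H^3/\varepsilon^2)$ of [5, 10, 12]. It is smaller when the return is concentrated.

**Extension II: Unknown Reward Distributions.** For unknown rewards, the KS and TV bounds in [18, Theorem 3.5] contain $H$ times the TV error of a reward density estimator. Assumption 1 alone gives no uniform rate for that error. The return density can nevertheless be estimated at the rate of Theorem 3.1.

**Theorem 3.4.** *Suppose Assumption 1 holds, $\gamma\ge1/2$, and the reward laws are unknown. There is an estimator $\eta_n^\dagger$, using $C$ and $n$ rewards and next states per pair, such that with probability at least $1-\delta$,*
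$$\max_s\mathrm{Hel}^2\big(\eta_n^\dagger(s),\eta(s)\big)\le\frac{c_CHL^4}{n}.$$
*The constant $c_C$ depends only on $C$.*

The estimator applies a constant number of independent empirical Bellman operators to a certainty-equivalence estimate, and then smooths at a polynomially small scale. It is defined in Appendix D.

## 4 Statistical Inference

A Hellinger bound gives intervals whose widths adapt to the variance of the quantity being estimated.

**Theorem 4.1.** *Suppose Assumption 1 holds. With probability at least $1-\delta$, simultaneously for all $s$ and all measurable $f:[0,H]\to[0,1]$,*
$$|\hat\eta_n(s)f-\eta(s)f|\le2r_n\sqrt{\min\{\mathrm{Var}_{\hat\eta_n(s)}f,\ \mathrm{Var}_{\eta(s)}f\}}+r_n^2.$$

The function $f$ may be chosen after seeing the data.

**Example 4.1 (Rare events).** With $n=\widetilde O(H/(\alpha\varepsilon^2))$, the probabilities of all events of probability at least $\alpha$ are estimated to relative error $\varepsilon\le1$ at once. A TV bound of order $\sqrt{H/n}$ would require $H/(\alpha^2\varepsilon^2)$ samples for this conclusion.

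## 5 Discussions

For bounded reward densities, known or unknown, we have determined the minimax squared Hellinger rate in $H$ and $n$ up to logarithms. We have not determined the logarithmic factors. In particular, our bounds contain powers of $\log n$, which those of [18] do not. The dependence on $C$ is also open, and our proof of Theorem 3.4 gives a constant exponential in $C^2$. Finally, the absolute constants are not optimized, so the intervals of Section 4 are conservative.

## Appendix A: Notations and Some Basic Facts

A *weighted model* consists of laws $\kappa_{s,i}$ on $[0,1]\times\mathcal S$ and weights $w_{s,i}\ge0$, for $s\in\mathcal S$ and $1\le i\le n$, such that $W_s=\sum_iw_{s,i}>0$. Put
$$\theta_{s,i}=w_{s,i}/W_s,\qquad Q_s^w=\sum_i\theta_{s,i}\kappa_{s,i},\qquad W_*=\min_sW_s.$$
Let $\eta^w$ be its return distributions. The symbols $\mathbf P_o,\mathbf E_o$ refer to its trajectory from state $o$, whereas $\mathbb P,\mathbb E$ refer to the samples and weights. Let $Z_t=\sum_{u<t}\gamma^uR_u$, and let $\mathcal F_t$ be the history up to and including $S_t$.

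For a bounded Lipschitz function $f$, define
$$V_t^f(s,z)=\int f(z+\gamma^ty)\,\eta^w(s)(dy),$$
so that $V_t^f(S_t,Z_t)=\mathbf E_o[f(G)\mid\mathcal F_t]$. Define also
$$\Delta_t^f(i)=\int V_{t+1}^f(s',Z_t+\gamma^tr)\,\kappa_{S_t,i}(dr,ds')-V_t^f(S_t,Z_t),$$
$$\psi^{o,f}(s,i)=\sum_{t\ge0}\mathbf E_o\big[\mathbf 1\{S_t=s\}\Delta_t^f(i)\big].$$
These quantities are linear in $f$. Both terms of $\Delta_t^f(i)$ are averages of $f$ over $[Z_t,Z_t+\gamma^tH]$. Together with the Bellman equation, this gives
$$|\Delta_t^f(i)|\le\mathrm{Lip}(f)H\gamma^t,\qquad\sum_i\theta_{S_t,i}\Delta_t^f(i)=0.\tag{4}$$

**Lemma A.1.** $\ \partial(\eta^w(o)f)/\partial w_{s,i}=\psi^{o,f}(s,i)/W_s$.

*Proof.* Let $\mathbf E'$ refer to other normalized weights $\theta'$, while $V^f$ and $\Delta^f$ still refer to $\theta$. Since $V_t^f(S_t,Z_t)\to f(G)$ uniformly, telescoping and (4) give
$$\mathbf E_o'f(G)-\mathbf E_of(G)=\sum_{s,i}(\theta'_{s,i}-\theta_{s,i})\sum_t\mathbf E_o'\big[\mathbf 1\{S_t=s\}\Delta_t^f(i)\big].$$
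As $\theta'\to\theta$, the law of each finite history converges in total variation. By (4), the inner sum therefore tends to $\psi^{o,f}(s,i)$. Finally, $\partial\theta_{s,j}/\partial w_{s,i}=(\mathbf 1\{i=j\}-\theta_{s,j})/W_s$ and $\sum_j\theta_{s,j}\psi^{o,f}(s,j)=0$. ∎

## Appendix B: Analysis of Theorem 3.2

Fix an initial state $s_0$ and put
$$I=[0,H+h],\qquad \mu=\frac1{n(H+h)},\qquad \Lambda=B(1+h)HL_\varphi^2.$$
Since $Bh\ge1$, we have $\Lambda\ge HL_\varphi^2$. Let $f_x(y)=\varphi(x-y)$. Then $p^w(x)=\eta^w(s_0)f_x$ is the density of $\varphi*\eta^w(s_0)$, and it vanishes outside $I$.

The first lemma is deterministic.

**Lemma B.1.** *In every weighted model,*
$$\int_I\frac{\sum_{s,i}\theta_{s,i}\,\psi^{s_0,f_x}(s,i)^2}{p^w(x)+\mu}\,dx\le c\Lambda.$$

*Proof.* Let $T=\lceil3HL_\varphi\rceil$. Then $\ell H^2\gamma^T\le\mu$ and $\log T\le cL_\varphi$.

*Step 1: grouping the states.* Let $\beta=1-1/T$ and $M(o,s)=\sum_t\beta^t\mathbf P_o(S_t=s)$. We have $1\le M(s,s)\le T$. Partition $\mathcal S$ into at most $1+\log_2T$ classes, within each of which $M(s,s)$ varies by a factor of at most two. For a class $\mathcal C$, write
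$$\|\psi\|_{\mathcal C}^2=\sum_{s\in\mathcal C}\sum_i\theta_{s,i}\psi(s,i)^2.$$

Start the process at $o\in\mathcal C$. Let $\tau_0=0$, let $\tau_k\in[k,\infty]$ be the time of the $k$th return to $o$, and put $\tau=\tau_1$. Decomposing at the last visit to $o$, and at the first visit to $s$, gives
$$M(o,o)\,\mathbf E_o\sum_{t<\tau}\beta^t\mathbf 1\{S_t=s\}=M(o,s)\le M(s,s).$$
As $\beta^t\ge1/e$ for $t<T$, it follows that
$$\mathbf E_o\sum_{t<\tau\wedge T}\mathbf 1\{S_t=s\}\le2e<6\qquad(s\in\mathcal C).\tag{5}$$

*Step 2: summing the excursions.* Let $f\ge0$ be bounded and $\ell$-Lipschitz. Define
$$f_k(y)=\mathbf E_o\big[f(Z_{\tau_k}+\gamma^{\tau_k}y);\ \tau_k<\infty\big],\qquad g=\sum_{k=0}^{T-1}f_k.$$
We claim that
$$\|\psi^{o,f}\|_{\mathcal C}\le\sqrt{12\,\eta^w(o)(fg)}+\mu.\tag{6}$$

In the sum defining $\psi^{o,f}$, retain the first $T$ steps of each of the first $T$ excursions from $o$. By the strong Markov property and linearity in $f$, these times contribute
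$$\psi'(s,i)=\mathbf E_o\sum_{t<\tau\wedge T}\mathbf 1\{S_t=s\}\Delta_t^g(i).$$
Every omitted time is at least $T$. Hence (4) gives
$$\|\psi^{o,f}-\psi'\|_{\mathcal C}\le\sum_s\sum_{t\ge T}\ell H\gamma^t\,\mathbf P_o(S_t=s)\le\mu.$$

Let $N_t=\mathbf E_o[g(G)\mid\mathcal F_t]$, a bounded martingale. Apply Cauchy–Schwarz with (5), and then Jensen's inequality to each $\kappa_{s,i}$:
$$\|\psi'\|_{\mathcal C}^2\le6\,\mathbf E_o\sum_{t<\tau}\sum_i\theta_{S_t,i}\Delta_t^g(i)^2\le6\,\mathbf E_o\sum_{t<\tau}(N_{t+1}-N_t)^2=6\,\mathbf E_o(N_\tau-N_0)^2.$$

On $\{\tau<\infty\}$, define $G'$ by $G=Z_\tau+\gamma^\tau G'$. On $\{\tau=\infty\}$, let $G'$ be an independent draw from $\eta^w(o)$. Then $G'$ has the same law as $G$ and is independent of $\mathcal F_\tau$. Thus $N_\tau-N_0=\mathbf E_o[g(G)-g(G')\mid\mathcal F_\tau]$, and
$$\mathbf E_o(N_\tau-N_0)^2\le\mathbf E_o\big(g(G)-g(G')\big)^2=2\,\mathbf E_o\big[g(G')\big(g(G')-g(G)\big)\big].$$
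The strong Markov property gives $\mathbf E_o[f_k(Z_\tau+\gamma^\tau y);\tau<\infty]=f_{k+1}(y)$. Since all these functions are nonnegative,
$$\mathbf E_o[g(G)\mid G']\ge\sum_{k=1}^Tf_k(G')\ge g(G')-f(G').$$
Therefore $\mathbf E_o(N_\tau-N_0)^2\le2\,\eta^w(o)(fg)$, which proves (6).

*Step 3: locating the fixed points.* Take $f(y)=\varphi(x-z-\rho y)$, where $z\in\mathbb R$ and $0<\rho\le1$. Suppose $f(y)>0$ and $f(Z_{\tau_k}+\gamma^{\tau_k}y)>0$. Then both
$$x-z-\rho y\qquad\text{and}\qquad x-z-\rho Z_{\tau_k}-\rho\gamma^{\tau_k}y$$
lie in $[0,h]$. Subtracting $\gamma^{\tau_k}$ times the first from the second eliminates $y$. Consequently, wherever $f(y)>0$,
$$g(y)\le\Gamma_{o,z,\rho}(x):=B\sum_{k=0}^{T-1}\mathbf P_o\big(\tau_k<\infty,\ |(1-\gamma^{\tau_k})(x-z)-\rho Z_{\tau_k}|\le h\big).$$
For $k\ge1$ and a fixed trajectory, the values of $x$ satisfying this inequality form an interval of length at most $2h/(1-\gamma^k)\le2h(1+H/k)$. Hence
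$$\int_I\Gamma_{o,z,\rho}(x)\,dx\le B(H+h)+2Bh\sum_{k=1}^{T-1}\Big(1+\frac Hk\Big)\le cB(1+h)HL_\varphi.\tag{7}$$

*Step 4: the first visit to a class.* Start at $s_0$, and let $\zeta\ge0$ be the first time the process is in $\mathcal C$. Put $F=f_x(Z_\zeta+\gamma^\zeta\,\cdot)$. For $s\in\mathcal C$, the strong Markov property gives
$$\psi^{s_0,f_x}(s,i)=\mathbf E_{s_0}\big[\psi^{S_\zeta,F}(s,i);\ \zeta<\infty\big],\qquad \mathbf E_{s_0}\big[\eta^w(S_\zeta)F;\ \zeta<\infty\big]\le p^w(x).$$
By Minkowski's inequality, (6), Step 3 and Cauchy–Schwarz,
$$\|\psi^{s_0,f_x}\|_{\mathcal C}^2\le24\,p^w(x)\,\mathbf E_{s_0}\big[\Gamma_{S_\zeta,Z_\zeta,\gamma^\zeta}(x);\ \zeta<\infty\big]+2\mu^2.$$
Divide by $p^w(x)+\mu$, integrate using (7), and sum over the $O(L_\varphi)$ classes. ∎

For the rest of this appendix, the $\kappa_{s,i}$ are independent random laws. They need not be identically distributed, and they may be deterministic. The weights are i.i.d. in $(0,1]$ and independent of the $\kappa_{s,i}$. Let $\bar\eta$ be the return distributions defined by $\bar Q_s=n^{-1}\sum_i\mathbb E\kappa_{s,i}$.

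Lemma B.1 will control the fluctuations of $p^w$. The next two lemmas control its bias.

**Lemma B.2.** *Fix an $\ell_0$-Lipschitz $f:\mathbb R\to[0,1]$, $n_0\in(0,n]$ and $\delta_0\in(0,1)$. Put $L_0=\log(e|\mathcal S|Hn(1+\ell_0)/\delta_0)$. With probability at least $1-\delta_0-\mathbb P(W_*<n_0)$,*
$$\Big|\sqrt{\eta^w(s_0)f}-\sqrt{\bar\eta(s_0)f}\Big|\le17L_0\sqrt{H/n_0}.$$

*Proof.* Let $g$ be a fixed positive function with $\bar Q_sg=1$. The inequalities of Jensen and Bernoulli give
$$\exp(w_{s,i}\,\kappa_{s,i}\log g)\le(\kappa_{s,i}g)^{w_{s,i}}\le1+w_{s,i}(\kappa_{s,i}g-1).$$
Take expectations, use $1+u\le e^u$, and multiply over $i$. The exponents sum to zero. By rescaling, every fixed bounded positive $g$ satisfies
$$\mathbb E\exp\big(W_s[Q_s^w\log g-\log\bar Q_sg]\big)\le1.\tag{8}$$

Write $v=\bar\eta(s_0)f$ and $\hat v=\eta^w(s_0)f$. Put
$$T_0=\lceil HL_0\rceil,\qquad \alpha=11HL_0^2/n_0,\qquad \lambda_0=\min\{1/2,\sqrt{\alpha/v}\}.$$
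Let $\bar V_t(s,z)=\int f(z+\gamma^ty)\,\bar\eta(s)(dy)$. Apply (8) to
$$g(r,s')=1+\lambda\bar V_{t+1}(s',z+\gamma^tr),\qquad\text{for which}\qquad\bar Q_sg=1+\lambda\bar V_t(s,z).$$
Do so for $\lambda=\pm\lambda_0$, all $s$, all $t<T_0$, and all $z$ in a grid of $[0,H]$ with mesh $1/(n(1+\ell_0))$. There are at most $\delta_0e^{3L_0}$ choices. Both $\log g$ and $\log\bar Q_sg$ are $\ell_0$-Lipschitz in $z$. By Markov's inequality and a union bound, with the stated probability,
$$Q_s^w\log g-\log\bar Q_sg\le3L_0/n_0+2/n\le5L_0/n_0$$
for both signs, all $s$, all $t<T_0$ and all $z\in[0,H]$.

Sum this inequality along the trajectory of the weighted model. Since $|\bar V_{T_0}(S_{T_0},Z_{T_0})-f(G)|\le\ell_0H\gamma^{T_0}\le1/n$, we obtain
$$\mathbf E_{s_0}\log(1+\lambda f(G))\le\log(1+\lambda v)+\alpha.$$
Use $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, and $f^2\le f$. The two signs give $\lambda_0|\hat v-v|\le\lambda_0^2\hat v+\alpha$. Therefore
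$$|\hat v-v|\le2(\lambda_0v+\alpha/\lambda_0)\le4\sqrt{\alpha v}+4\alpha.$$
If $d=|\sqrt{\hat v}-\sqrt v|>0$, dividing by $\sqrt{\hat v}+\sqrt v$ gives $d\le4\sqrt\alpha+4\alpha/d$. Hence $d\le5\sqrt\alpha$. ∎

**Lemma B.3.** *Let $a,b\in L^2(I)$ be nonnegative, and write $\|\cdot\|_E$ for the $L^2(E)$ norm. Suppose $|\|a\|_E-\|b\|_E|\le\xi$ for every Borel $E\subseteq I$. Then for every integer $J\ge1$,*
$$\|a-b\|_I^2\le32J\xi^2+4^{-J}\|a+b\|_I^2.$$

*Proof.* Let $r=|a-b|/(a+b)$, with $0/0=0$. For $1\le j\le J$, split the set $\{2^{-j}<r\le2^{1-j}\}$ according to the sign of $a-b$. On either part $E$,
$$2^{-j}\|a+b\|_E^2\le\big|\|a\|_E^2-\|b\|_E^2\big|\le2\xi\|a+b\|_E.$$
Thus $\|a-b\|_E\le2^{1-j}\|a+b\|_E\le4\xi$. Outside these $2J$ sets, $r\le2^{-J}$. ∎

**Proposition B.1.** *Let $w_{s,i}=U_{s,i}^2$, with $U_{s,i}$ uniform on $[0,1]$, and suppose $n\ge8L_\varphi$. With probability at least $1-\delta/(2|\mathcal S|)$,*
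$$\mathrm{Hel}^2\big(\varphi*\eta^w(s_0),\varphi*\bar\eta(s_0)\big)\le c\Lambda L_\varphi^2/n.$$

*Proof.* Let $q=\lceil L_\varphi\rceil$, so that $n\ge4q$. The arithmetic–geometric mean inequality gives
$$\mathbb EW_s^{-q}\le n^{-q}(1-2q/n)^{-n}\le(e^4/n)^q.$$
Summing over $s$ and using $|\mathcal S|\le e^q$, we get
$$(\mathbb EW_*^{-q})^{1/q}\le e^5/n.\tag{9}$$

*A Poincaré inequality.* The Efron–Stein inequality [6; 4, Theorem 3.1] states that a square-integrable function $F$ of independent variables satisfies $\mathrm{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever $F_j$ does not depend on the $j$th variable. Our variables are the pairs $(U_{s,i},\kappa_{s,i})$.

Let $F$ be a bounded function of $Q^w$ that is absolutely continuous in each $U_{s,i}$. Setting $U_{s,i}=0$ also removes the dependence on $\kappa_{s,i}$. Moreover, with $\partial_{s,i}=\partial/\partial U_{s,i}$,
$$\big(F-F|_{U_{s,i}=0}\big)^2\le\int_0^1(\partial_{s,i}F)^2\,dU_{s,i}.$$
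Hence
$$\mathrm{Var}F\le\mathbb E\sum_{s,i}(\partial_{s,i}F)^2.\tag{10}$$

*Fluctuations.* Put $a=\sqrt{p^w+\mu}$, $\bar a=\mathbb Ea$ and $\Phi=\|a-\bar a\|_I$. By Lemma A.1,
$$\partial_{s,i}a(x)=\frac{U_{s,i}\,\psi^{s_0,f_x}(s,i)}{W_s\,a(x)}.$$
This is bounded in $x$ and $U_{s,i}$ when the other weights are fixed and positive, so the required absolute continuity holds. Lemma B.1 gives
$$\sum_{s,i}(\partial_{s,i}\Phi)^2\le\sum_{s,i}\|\partial_{s,i}a\|_I^2\le c\Lambda/W_*.\tag{11}$$
Apply (10) to $a(x)$ and integrate over $x$. By (9) and (11), $\mathbb E\Phi^2\le c\Lambda/n$.

Let $\Phi_0=\sqrt{2\,\mathbb E\Phi^2}$ and $Y=(\Phi-\Phi_0)_+$. Then $\mathbb P(Y=0)\ge1/2$, so $(\mathbb EY^q)^2\le\frac12\mathbb EY^{2q}$. By (10) and (11),
$$\mathbb EY^{2q}\le2\,\mathrm{Var}(Y^q)\le cq^2\Lambda\,\mathbb E\big[Y^{2q-2}/W_*\big].$$
Hölder's inequality and (9) yield $(\mathbb EY^{2q})^{1/(2q)}\le cq\sqrt{\Lambda/n}$. By Markov's inequality,
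$$\Phi\le cL_\varphi\sqrt{\Lambda/n}\tag{12}$$
outside an event of probability $e^{-2q}\le\delta/(2|\mathcal S|)$.

*Bias.* Let $\bar p$ be the density of $\varphi*\bar\eta(s_0)$, and fix a Borel set $E\subseteq I$. The function $f(y)=\int_E\varphi(x-y)\,dx$ takes values in $[0,1]$ and is $\ell h$-Lipschitz. Apply Lemma B.2 with $\delta_0=1/8$ and $n_0=n/(8e^5)$. By (9), $\mathbb P(W_*<n_0)\le1/8$. So with probability at least $3/4$,
$$\big|\|\sqrt{p^w}\|_E-\|\sqrt{\bar p}\|_E\big|\le cL_\varphi\sqrt{H/n}.$$
This event intersects $\{\Phi\le\Phi_0\}$, and we always have $\|a-\sqrt{p^w}\|_I\le n^{-1/2}$. Evaluating at an outcome in the intersection shows that
$$\big|\|\bar a\|_E-\|\sqrt{\bar p}\|_E\big|\le c\sqrt{\Lambda/n}.$$
This inequality is deterministic, so it holds for every $E$ without a union bound. Since $\|\bar a\|_I\le\sqrt2$, Lemma B.3 with $J=\lceil\log_2n\rceil$ gives
$$\|\bar a-\sqrt{\bar p}\|_I^2\le c\Lambda L_\varphi/n.\tag{13}$$
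Combine (12), (13) and $\|a-\sqrt{p^w}\|_I\le n^{-1/2}$ by the triangle inequality. ∎

*Proof of Theorem 3.2.* If $n<8L_\varphi$, the claim follows from $\mathrm{Hel}^2\le2$. Otherwise, take the laws $\kappa_{s,i}$ in (1) and apply Proposition B.1 twice to the same weighted model.

Unconditionally, $\bar\eta=\eta$. Conditionally on the data, the $\kappa_{s,i}$ are deterministic and $\bar\eta=\hat\eta_n$. Thus $\varphi*\eta^w(s_0)$ is close to both $\varphi*\eta(s_0)$ and $\varphi*\hat\eta_n(s_0)$. The triangle inequality and a union bound over $s_0$ finish the proof. For $\tilde\eta_n$, use (2) in place of (1). ∎

## Appendix C: Analysis of Theorem 3.1

We use the first reward as the smoothing kernel in Theorem 3.2. Its density need not be Lipschitz, so we first add a very small amount of noise. Let $\varphi_b$ be the symmetric triangular density on $[0,b]$. It is bounded by $2/b$ and is $4/b^2$-Lipschitz.

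**Lemma C.1.** *Let $j=\lceil16C^2\log(CHn)\rceil$ and $0<b\le\gamma^j/(CHn)$. In every MDP satisfying Assumption 1, each return distribution $\nu$ of a stationary policy satisfies $\mathrm{Hel}^2(\nu,\varphi_b*\nu)\le9/n$.*

*Proof.* In this proof $\pi$ denotes the number. Let $\chi$ be the characteristic function of a reward $R$, and let $|\omega|\ge2\pi$. For a suitable phase $\vartheta$,
$$1-|\chi(\omega)|=\mathbb E[1-\cos(\omega R-\vartheta)].$$
The set of $r\in[0,1]$ for which $\omega r-\vartheta$ is within $\pi/(4C)$ of $2\pi\mathbb Z$ has measure at most $1/(2C)$. It therefore has probability at most $1/2$. Since $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$, we get $|\chi(\omega)|\le1-1/(16C^2)$.

Condition on the whole state-action sequence. The rewards are then independent. The return has a density $p$ with characteristic function $\prod_{t\ge0}\chi_t(\gamma^t\omega)$. For $u\in[0,b]$, considering $|\omega|\le2\pi\gamma^{-j}$ and its complement separately gives
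$$|1-e^{i\omega u}|\prod_{t\ge1}|\chi_t(\gamma^t\omega)|\le\max\big\{2\pi\gamma^{-j}b,\ 2e^{-j/(16C^2)}\big\}\le\frac{2\pi}{CHn}.$$
The density of $R_0$ has $L^2$ norm at most $\sqrt C$. By Cauchy–Schwarz and Plancherel's theorem,
$$\|p-p(\cdot-u)\|_1\le\sqrt{2H}\,\|p-p(\cdot-u)\|_2\le\frac{2\pi\sqrt{2CH}}{CHn}\le\frac9n.$$
Average over $u$ and the state-action sequence, and apply (3). ∎

**Lemma C.2.** *Let $p_1,\dots,p_n$ be i.i.d. random densities on $[0,H]$, bounded by $K$, with mean $p$. Then*
$$\mathbb E\exp\Big(\frac n{2KH}\,\mathrm{Hel}^2\Big(\frac1n\sum_ip_i,\ p\Big)\Big)\le3.$$

*Proof.* Let $\hat v$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $v$. By [9, Theorem 1], the probability that $\hat v$ lies at or beyond a point $u$, as seen from $v$, is at most $\exp(-n\,\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v)))$. By (3), this divergence is at least $(\sqrt u-\sqrt v)^2$. Hence $\mathbb P(|\sqrt{\hat v}-\sqrt v|\ge t)\le2e^{-nt^2}$. Integration gives $\mathbb E\exp(\frac n2(\sqrt{\hat v}-\sqrt v)^2)\le3$. Apply this to $p_i(x)/K$, and use Jensen's inequality for $x$ uniform on $[0,H]$. ∎

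*Proof of Theorem 3.1.* Let $b=\gamma^j/(CHn)$ as in Lemma C.1. At each state, the fixed point equations and the triangle inequality give
$$\mathrm{Hel}(\hat\eta_n,\eta)\le\mathrm{Hel}(\hat\eta_n,\varphi_b*\hat\eta_n)+\mathrm{Hel}\big(\varphi_b*\widehat{\mathcal T}\hat\eta_n,\varphi_b*\widehat{\mathcal T}\eta\big)+\mathrm{Hel}(\widehat{\mathcal T}\eta,\eta)+\mathrm{Hel}(\varphi_b*\eta,\eta).$$
Both the true and the empirical MDP satisfy Assumption 1. By Lemma C.1, the first and last terms are each at most $3/\sqrt n$.

For the third term, $[\widehat{\mathcal T}\eta](s)$ is an average of $n$ i.i.d. densities bounded by $C$, with mean $\eta(s)$. By Lemma C.2, with probability at least $1-\delta/2$, the square of this term is at most $2CH\log(6|\mathcal S|/\delta)/n$ for all $s$.

For the second term, let $\varphi_{s,a}$ be the density of $(R+N)/\gamma$, where $R\sim\mathcal P_R(\cdot\mid s,a)$ and $N\sim\varphi_b$ are independent. By joint convexity and rescaling, the square of this term is at most
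$$\max_{a,s'}\mathrm{Hel}^2\big(\varphi_{s,a}*\hat\eta_n(s'),\ \varphi_{s,a}*\eta(s')\big).$$
The kernel $\varphi_{s,a}$ satisfies the conditions of Theorem 3.2 with $h=2/\gamma$, $B=\gamma C$ and $\ell=4/b^2$. Apply that theorem to each pair $(s,a)$ with failure probability $\delta/(2|\mathcal S||\mathcal A|)$. We have $B(1+h)\le3C$ and $L_\varphi\le c(1+C^2\log(1/\gamma))L$, which gives the result. ∎

## Appendix D: Analysis of Theorem 3.4

Here $c_C$ denotes constants depending only on $C$. Since $\mathrm{Hel}^2\le2$, we may assume that $n/(HL^4)$ exceeds any prescribed such constant. In particular, $CHn\le n^2$.

**The estimator.** Put $m=2\lceil26C^2\rceil$ and $b=n^{-m/2}$. Because $\gamma\ge1/2$, this $b$ satisfies the condition of Lemma C.1. Split the data into batches $0,\dots,m$, each of size $n'=\lfloor n/(m+1)\rfloor$ per pair.

For $t<m$, let $\mathcal T_t$ be the Bellman operator of the MDP whose reward laws and transition rows are the empirical marginals of batch $t$. Rewards and next states are independent in this MDP. Let $\tilde\eta$ be the estimator defined by (2) from batch $m$. Set
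$$\mathcal U=\mathcal T_0\cdots\mathcal T_{m-1},\qquad \eta_n^\dagger=\varphi_b*\mathcal U\tilde\eta.$$
The triangle inequality, non-expansiveness and Lemma C.1 give
$$\max_s\mathrm{Hel}(\eta_n^\dagger,\eta)\le\max_s\mathrm{Hel}(\varphi_b*\mathcal U\tilde\eta,\varphi_b*\mathcal U\eta)+\sum_{t<m}\max_s\mathrm{Hel}(\mathcal T_t\eta,\eta)+\frac3{\sqrt n}.\tag{14}$$

**The sum in (14).** The product of the two empirical marginals is an average over the $n'$ cyclic pairings of rewards with next states. Under each pairing, the pairs are i.i.d. Thus $[\mathcal T_t\eta](s)$ is an average of quantities of the form in Lemma C.2, each with mean $\eta(s)$ and $K=C/\gamma\le2C$. By convexity, the exponential moment bound also holds for their average. With probability at least $1-\delta/3$, the sum is therefore at most $c_C\sqrt{HL/n}$.

**The smoothing kernels.** For a sequence $\mathbf u=((s_t,a_t))_{t<m}$, let $\varphi_{\mathbf u}$ be the density of $N+\sum_{t<m}\gamma^t\widetilde R_t$. Here $N\sim\varphi_b$, the variable $\widetilde R_t$ has the empirical reward law of batch $t$ at $(s_t,a_t)$, and all summands are independent given the data.

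Add the summands to $N$ one at a time. Every intermediate density is $4/b^2$-Lipschitz and vanishes outside $[0,m+1]$. Suppose the density $k$ obtained from the batches before $t$ is bounded by $B_t$. Conditionally on those batches, the next density at $x$ is
$$\frac1{n'}\sum_ik\big(x-\gamma^tR_i^{(s_t,a_t)}\big).$$
This is an average of i.i.d. variables in $[0,B_t]$ with mean at most $C\gamma^{-t}\le2^mC$. By Bernstein's inequality, it exceeds $2^{m+1}C+2B_tu/n'$ with probability at most $e^{-u}$.

Take $u=c_CL$ and a union bound over $t$, over $\mathbf u$, and over a grid of mesh $b^2/4$. Our assumption on $n$ ensures $2u/n'\le n^{-1/2}$. With probability at least $1-\delta/3$, we may therefore take
$$B_0=2n^{m/2},\qquad B_{t+1}=2^{m+1}C+1+B_t/\sqrt n.$$
It follows that $\|\varphi_{\mathbf u}\|_\infty\le B_m\le c_C$ for every $\mathbf u$.

**The first term in (14).** Expand $\mathcal U$ as a mixture over state-action sequences. By joint convexity, the square of this term is at most
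$$\max_{\mathbf u,s'}\mathrm{Hel}^2\big(\varphi'_{\mathbf u}*\tilde\eta(s'),\ \varphi'_{\mathbf u}*\eta(s')\big),\qquad \varphi'_{\mathbf u}(x):=\gamma^m\varphi_{\mathbf u}(\gamma^mx).$$
These kernels are independent of batch $m$. On the event above they have $B,h\le c_C$ and $\ell\le4n^m$. Apply Theorem 3.2 conditionally, with failure probability $\delta/(3(|\mathcal S||\mathcal A|)^m)$ for each kernel. This bounds the maximum by $c_CHL^4/n$, and (14) proves the theorem. ∎

## Appendix E: Omitted Proofs in Sections 3 and 4

*Proof of Corollary 3.1.* If $p\le Mq$, then $\mathrm{KL}(p\|q)\le(2+\log M)\,\mathrm{Hel}^2(p,q)$; see [3]. The density ratio of $\eta(s)$ to $\check\eta_n(s)$ is at most $CHn$. By convexity, their squared Hellinger distance is at most $r_n^2+2/n$. This proves (a). Part (b) follows from Section 2.2. ∎

*Proof of Proposition 3.1.* There is one action. State 1 has the symmetric triangular reward density on $[1/2,1]$. State 2 is absorbing and has the symmetric triangular reward density on $[0,1/2]$. Let $\alpha=20\varepsilon$. The probability of moving from state 1 to state 2 is $1/H$ in the first MDP and $(1-\alpha)/H$ in the second.

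The mean returns from state 1 differ by
$$\frac12\left(\frac H{1+\gamma(1-\alpha)}-\frac H{1+\gamma}\right)\ge\frac{\gamma\alpha H}{2(1+\gamma)^2}\ge\frac{\alpha H}9.$$
Hence the two return laws are at TV distance more than $2\varepsilon$. By (3), the estimator yields a test with both error probabilities at most $1/4$. The two data laws must then be at TV distance at least $1/2$.

The KL divergence of one transition in the second MDP from one in the first is at most their $\chi^2$ divergence, which is $\alpha^2/(\gamma H)\le2\alpha^2/H$. Pinsker's inequality gives $1/2\le\sqrt{n\alpha^2/H}$, as required. ∎

*Proof of Theorem 3.3.* Put $L_1=\log(e|\mathcal S|Hn/\delta)$. For $0\le j<n$, let $f_j$ rise linearly from 0 to 1 on the cell $[jH/n,(j+1)H/n]$ and be constant on either side. Write $v_j=\eta(s)f_j$ and $\hat v_j=\hat\eta_n(s)f_j$.

Apply Lemma B.2 to every $f_j$ and $1-f_j$ at every state, with all weights equal to 1, $n_0=n$ and $\delta_0=\delta/(2n|\mathcal S|)$. With probability at least $1-\delta$,
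$$|\hat v_j-v_j|\le2d\sqrt{\min\{v_j,1-v_j\}}+d^2,\qquad d=cL_1\sqrt{H/n}.$$

Any 1-Lipschitz function on $[0,H]$ is within $H/n$ of its piecewise linear interpolant. That interpolant is a constant plus $(H/n)\sum_jc_jf_j$ with $|c_j|\le1$. By Kantorovich duality,
$$W_1\big(\hat\eta_n(s),\eta(s)\big)\le\frac{2H}n+\frac Hn\sum_j|\hat v_j-v_j|.$$

If cell $j$ is at distance at least $iH/n$ from the mean of $\eta(s)$, where $i\ge1$, Chebyshev's inequality gives $\sqrt{\min\{v_j,1-v_j\}}\le\sigma(s)n/(iH)$. Bound the three cells nearest the mean trivially and sum over the others:
$$\frac Hn\sum_j\sqrt{\min\{v_j,1-v_j\}}\le\frac{3H}n+2\sigma(s)(1+\log n).$$
The three displays give the claim. The proof for $\tilde\eta_n$ is identical. ∎

*Proof of Theorem 4.1.* Let $p$ and $\hat p$ be the densities of $\eta(s)$ and $\hat\eta_n(s)$. Then
$$\hat p-p=2\sqrt p\,\big(\sqrt{\hat p}-\sqrt p\big)+\big(\sqrt{\hat p}-\sqrt p\big)^2.$$
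Integrate against $f-\eta(s)f$, which is bounded by 1 in absolute value. On the event of Theorem 3.1, Cauchy–Schwarz bounds the result by $2r_n\sqrt{\mathrm{Var}_{\eta(s)}f}+r_n^2$. Exchanging $p$ and $\hat p$ gives the bound with the estimated variance. ∎
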